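# A Law of the Iterated Logarithm for Estimating Sample Path Causal Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample path measure of causal influence of Schamberg and Coleman is meant to be read at individual times, but its estimation guarantees concern the error summed over time. We ask how far they can be strengthened toward a guarantee at every time. The setting is a finite-alphabet Markov pair $(X,Y)$ driven by side information that may be nonstationary and may react to $X$. We construct a family with one unknown transition probability and logarithmic prediction regret in which every estimator errs by $(1-o(1))\log\log n$ infinitely often, for almost every parameter value. This is sharp. If one transition distribution is unknown and the law of the next $X$ given the complete past is known, an explicit estimator almost surely has error at most $(1+o(1))\log\log n$. With $d$ unknown distributions in the same setting, the best worst-case constant lies between $d/2$ and $d$. For $d=1$, the worst-case threshold for detecting spikes of influence is exactly $2\log\log n$. In a variant of the family with bounded log ratios, no estimator has a smaller limiting error than a constant guess.

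## I. Introduction

Granger [1] proposed to measure the influence of one time series on another by how much it improves prediction. Directed information [2] expresses this improvement as an average over all histories. Schamberg and Coleman [3], [4] removed the average. Their measure $C(n)$ is the divergence between the predictions of $X_n$ made with and without the observed past of $Y$, in the presence of side information $Z$. Its appeal is that it places a rare burst of influence at a single time.

Their estimator combines two sequential predictors. Under two assumptions, one of which bounds the log ratio of the predictions by $L$, they state a bound on its cumulative error in terms of the predictors' regrets. A cumulative bound that grows with $n$ allows every spike in a sufficiently sparse sequence to be missed. It is therefore natural to ask whether, in a correctly specified parametric model, the error at time $n$ can be made to vanish.

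Earlier work does not settle this. The almost sure rates in [5], [6] concern time averages. Bailey and Ryabko showed that next-symbol probabilities cannot be estimated consistently, in the almost sure sense, over all stationary ergodic processes (see [7]). That class is infinite-dimensional. For countable classes, Bayesian predictions do converge (see [8]). Iterated logarithm lower bounds are known for sequential tests [9] and for confidence intervals for causal effects under adaptive sampling [10], but there the target is a fixed number and the error tends to zero. We know of no earlier pointwise rate for $C(n)$.

We show that the optimal pointwise error can diverge with a single unknown parameter, even though the estimator observes all three processes. Theorem 1 gives an upper bound of $d\log\log n$ to leading order for $d$ unknown distributions, plus a vanishing relative error if the complete distribution is also unknown. Theorem 2 matches the constant for $d=1$. Theorem 3 shows that linear growth in $d$ is necessary. The lower bounds use nonstationary side information with feedback from $X$.

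Several tools are borrowed. Lemma 1 adapts a Hellinger argument of Vovk [11], as presented in [8]. Restricting an estimate to a grid goes back to Le Cam [12]. Example 1 generates biased bits in the manner of Rabin's binary expansion automaton [13]. Theorem 3 uses alternatives at geometrically spaced scales, as is customary in the problem of [9].

## II. The Causal Measure of a Markov Pair

All alphabets are finite and all logarithms are natural. Write $S_n=(X_n,Y_n,Z_n)$, with $S_0$ fixed and known. We call $S^n$ the *complete* history and $(X^n,Z^n)$ the *restricted* history.

**Assumption 1.** Given $S^{n-1}$, the pair $(X_n,Y_n)$ has law $W_w(\cdot\mid S_{n-1})$. The parameter $w=(w_1,\dots,w_d)$ consists of $d$ unknown pmfs, which we call *dice*. Each row $W_w(\cdot\mid s)$ is either known, or is the law of a roll of a specified die, whose outcomes are mapped into $\mathcal X\times\mathcal Y$ by a known injection. Every die is used by some row.

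An entirely unknown transition matrix is the case $d=|\mathcal X||\mathcal Y||\mathcal Z|$. Zero entries are allowed, and no mixing is assumed. Let $\gamma(w)$ be the smallest positive entry of $W_w$.

**Assumption 2.** Given $(S^{n-1},X_n,Y_n)$, the symbol $Z_n$ has law $g_n(\cdot\mid X^n,Z^{n-1})$. The *policy* $g$ is otherwise arbitrary.

For a fixed policy, let $\mathbb P_w$ be the law of the process. The complete and restricted distributions, and the causal measure of [3], are

$$
f^{(c)}_n(x)=\mathbb P_w(X_n=x\mid S^{n-1}),\qquad f^{(r)}_n(x)=\mathbb P_w(X_n=x\mid X^{n-1},Z^{n-1}),
$$

$$
C(n)=D\big(f^{(c)}_n\,\big\|\,f^{(r)}_n\big).
$$

The policy cancels in Bayes' rule, so these quantities depend only on $w$ and the history. We say that the complete distribution is *known* if it does not depend on $w$.

An *estimator* $\hat C(n)$ is a function of $S^{n-1}$ and an independent random seed. A *detector* uses the same information to fire or stay silent. It makes a *mistake at height* $u_n$ if it is silent while $C(n)\ge u_n$, or fires while $C(n)\le1$.

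The following example underlies all of our lower bounds.

**Example 1.** Let $X$ be binary and let $Y=(A,H,R)$ consist of three bits, initially zero. The side information $Z_{n-1}$ is one of eight commands. It acts on $Y_{n-1}$ to produce $Y_n$ and the output $X_n$. Unless the table says otherwise, the output is 0 and the bits are unchanged.

| Command | Effect |
|---|---|
| set$_0$, set$_1$ | with probability $1/2$, write the subscript into $R$ |
| load | $H\leftarrow1-R$, then $R\leftarrow0$ |
| save | $A\leftarrow H$ |
| toss | if $H=1$, draw $R\sim\mathrm{Bern}(\theta)$ |
| print | output $R$, then $R\leftarrow0$ |
| ask | output $(1-A)\max(H,R)$, then $R\leftarrow0$ |
| show | output $H$ |

We take $Z_0=$ show. Only $\theta$ is unknown, so $d=1$. A toss with $H=1$ is called *real*. The complete distribution is a known point mass, and hence $C(n)=-\log f^{(r)}_n(X_n)$.

Let $q=\sum_{i=1}^b c_i2^{-i}$ with $c_i\in\{0,1\}$. Starting from $R=0$, the commands set$_{c_b},\dots,$ set$_{c_1}$ leave a fresh $\mathrm{Bern}(q)$ bit in $R$. We call this *preparing* $q$. Preparing $1-\pi$ and loading *draws* $H\sim\mathrm{Bern}(\pi)$, for any dyadic rational $\pi\in(0,1]$.

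Let $Q$ be a law on $\{0,1\}^m$ whose successive conditional probabilities are dyadic rationals in $(0,1)$. A *block with decoy* $Q$ repeats the following $m$ times: prepare the $Q$-probability of a one given the symbols printed so far in the block, toss, and print. If $H=1$, the printed word $B$ has law $P_\theta=\mathrm{Bern}(\theta)^{\otimes m}$. If $H=0$, it has law $Q$. Given the restricted history, the block therefore multiplies the odds of $H=1$ by

$$
\rho_B(\theta)=P_\theta(B)/Q(B).
$$

For instance, draw a fair $H$, run a block, and show. If $H=0$, the causal measure for the shown symbol is $\log(1+\rho_B(\theta))$. This can depend sharply on $\theta$, although the block gave the estimator no information about $\theta$.

## III. Pointwise Estimation of the Causal Measure

For any parameter $v$, let $f^v_n$ be the restricted distribution computed under $v$, taken to be uniform after impossible histories. Thus $f^w_n=f^{(r)}_n$. Let $\mathcal L_n(v)$ be the product of the $v$-probabilities of all die rolls in $S^n$.

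The probability of a complete history is $\mathcal L_n(v)$ times a factor that does not depend on $v$. Suppose that $\mathcal L(v)\ge\beta\mathcal L(w)$ on a set $E$ of complete histories. Summing over first entrances into $E$ gives

$$
\mathbb P_w(E\text{ is reached})\le\beta^{-1}\,\mathbb P_v(E\text{ is reached}).\tag{1}
$$

We now define the estimator at time $n\ge3$. Put $\lambda=\lambda_n=\lceil\log\log n\rceil$. Let $N_a$ be the number of rolls of die $a$ in $S^{n-1}$, and let $\hat w_a$ be their empirical law (uniform if $N_a=0$). Let $j_a\ge0$ be the least integer with $4^{j_a}\ge N_a$. The candidate set $\mathcal V_n$ consists of all parameters $v$ such that

$$
v_a(o)\in\frac{1}{\lambda2^{j_a}}\mathbb Z\quad\text{for all dice $a$ and outcomes $o$},\qquad \mathcal L_{n-1}(v)\ge e^{-\lambda^3}\mathcal L_{n-1}(\hat w).\tag{2}
$$

Let $\hat f^{(c)}_n$ be the complete distribution computed under $\hat w$, and set

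$$
\hat f^{(r)}_n(x)=\max_{v\in\mathcal V_n}f^v_n(x),\qquad
\hat C(n)=\sum_x\hat f^{(c)}_n(x)\log\frac{\hat f^{(c)}_n(x)}{\hat f^{(r)}_n(x)}.\tag{3}
$$

The output is 0 if this is undefined or infinite. The function $\hat f^{(r)}_n$ is not normalized. Unlike the restricted predictor of [3], it uses the observed $Y$, through the choice of candidates.

We compare a candidate with the truth using

$$
h^v_n=\frac12\sum_x\Big(\sqrt{f^v_n(x)}-\sqrt{f^w_n(x)}\Big)^2\le1,\qquad \Sigma^v_n=\sum_{i\le n}h^v_i .
$$

We first show that a parameter which explains the complete history well is unlikely to have accumulated much restricted prediction error.

**Lemma 1.** *For every $v$ and all $b,t>0$,*

$$
\mathbb P_w\big(\exists n:\ \Sigma^v_n>t,\ \mathcal L_n(v)\ge e^{-b}\mathcal L_n(w)\big)\le e^{b/2-t}.
$$

*Proof.* Let $\omega$ range over the restricted histories at which $\Sigma^v$ first exceeds $t$. None is a prefix of another. By (1), the probability that $\omega$ occurs and that the likelihood inequality holds then or later is at most

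$$
\min\{\mathbb P_w(\omega),e^b\mathbb P_v(\omega)\}\le e^{b/2}\sqrt{\mathbb P_w(\omega)\mathbb P_v(\omega)}.
$$

Let $\tilde{\mathbb P}$ be the law on restricted histories with the same policy and with next-symbol probabilities $\sqrt{f^v_if^w_i}/(1-h^v_i)$, chosen arbitrarily if $h^v_i=1$. Then

$$
\sqrt{\mathbb P_w(\omega)\mathbb P_v(\omega)}=\tilde{\mathbb P}(\omega)\prod_i(1-h^v_i)\le e^{-t}\,\tilde{\mathbb P}(\omega).
$$

Summing over $\omega$ proves the claim. ∎

Next, a small Hellinger sum makes it unlikely that a possible symbol is ever greatly overestimated.

**Lemma 2.** *For every $v$, $t>0$ and $T\ge4$,*

$$
\mathbb P_w\big(\exists n,x:\ \Sigma^v_{n-1}\le t,\ f^{(c)}_n(x)>0,\ f^v_n(x)>Tf^w_n(x)\big)\le\frac{8(t+1)}{\gamma(w)T}.
$$

*Proof.* Call $x$ *bad* at time $n$ if $\Sigma^v_{n-1}\le t$ and $f^v_n(x)>Tf^w_n(x)$. This depends only on the restricted past. A bad symbol satisfies

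$$
f^w_n(x)\le\frac{f^v_n(x)}T\le\frac4T\Big(\sqrt{f^v_n(x)}-\sqrt{f^w_n(x)}\Big)^2.
$$

Given the restricted past, $X_n$ is therefore bad with probability at most $(8/T)h^v_n\mathbf 1\{\Sigma^v_{n-1}\le t\}$. These bounds sum to at most $8(t+1)/T$, which bounds the probability that a bad symbol is ever emitted. At the first time that some bad $x$ has $f^{(c)}_n(x)>0$, that symbol is emitted with probability at least $\gamma(w)$ given the complete past. The claim follows. ∎

The last lemma shows that few candidates can arise, and that one of them is nearly as likely as the truth. Constants in this section may depend on $w$ and the model.

**Lemma 3.** *There are $\beta>0$ and deterministic sets $\mathcal B_\lambda$ with $|\mathcal B_\lambda|\le e^{d\lambda}\lambda^{O(1)}$ such that almost surely, for all large $n$:*

1. *$\mathcal V_n\subseteq\mathcal B_{\lambda_n}$.*
2. *Some $v\in\mathcal V_n$ has the same zero entries as $w$ and satisfies $\gamma(v)\ge\gamma(w)/2$ and $\mathcal L_{n-1}(v)\ge\beta\mathcal L_{n-1}(w)$.*

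*Proof.* The rolls of each die may be generated in advance as an iid sequence. By the classical law of the iterated logarithm, almost surely for all large $n$ and every die with $N_a\ge1$,

$$
|\hat w_a(o)-w_a(o)|\le\lambda/\sqrt{N_a}.\tag{4}
$$

Outcomes of probability zero never occur.

For $v\in\mathcal V_n$, condition (2) gives $N_aD(\hat w_a\|v_a)\le\lambda^3$. Pinsker's inequality, (4), and $\sqrt{N_a}>2^{j_a-1}$ yield

$$
|v_a(o)-w_a(o)|\le4\lambda^22^{-j_a}.\tag{5}
$$

This is also true when $N_a=0$. Since $n\le\exp(e^\lambda)$, each $j_a$ lies in $[0,e^\lambda]$. Let $\mathcal B_\lambda$ be the union, over all such vectors $(j_1,\dots,j_d)$, of the points of the grid in (2) that satisfy (5). For each vector, every entry has at most $8\lambda^3+1$ possible values. This proves the size bound and part 1.

For part 2, round each entry of $w_a$ up or down to the grid, preserving the sum, and call the result $v_a$. Zero entries remain zero. On the support of $w_a$, put $\xi_a(o)=v_a(o)/w_a(o)-1$. Then

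$$
|\xi_a(o)|\le\frac1{\gamma(w)\lambda2^{j_a}},\qquad\sum_ow_a(o)\xi_a(o)=0.
$$

For large $n$ we have $|\xi_a(o)|\le1/2$, which gives the claims about zeros and $\gamma(v)$. Moreover,

$$
\log\frac{\mathcal L_{n-1}(v)}{\mathcal L_{n-1}(w)}
\ge\sum_{a,o}N_a\big(\hat w_a(o)-w_a(o)\big)\xi_a(o)-\sum_{a,o}N_a\hat w_a(o)\xi_a(o)^2\ge-O(1),
$$

where the first step uses $\log(1+\xi)\ge\xi-\xi^2$, and the second uses (4) and $N_a\le4^{j_a}$. Bounding divergence by $\chi^2$ and using (4) also gives

$$
\log\frac{\mathcal L_{n-1}(\hat w)}{\mathcal L_{n-1}(w)}=\sum_aN_aD(\hat w_a\|w_a)=O(\lambda^2).
$$

Hence $v$ satisfies (2) for large $n$. ∎

We can now bound the error at every time.

**Theorem 1.** *Under Assumptions 1 and 2, for every parameter and policy, the estimator (3) almost surely satisfies*

$$
|\hat C(n)-C(n)|\le d\log\log n+O(\log\log\log n)+\varepsilon_nC(n)\tag{6}
$$

*for all large $n$, where $\varepsilon_n\to0$. The last term is absent if the complete distribution is known. It is $o(1)$ if every die that is rolled infinitely often has been rolled at least $\log^3n$ times by each large time $n$.*

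*Proof.* For each large $\lambda$, take $b=t=\lambda^3$ and $T=\lambda^5|\mathcal B_\lambda|$. For every $v\in\mathcal B_\lambda$, consider the events in Lemmas 1 and 2. If $v$ has the same zeros as $w$ and $\gamma(v)\ge\gamma(w)/2$, consider also the event

$$
\exists n,x:\quad\Sigma^v_{n-1}\le t,\quad f^{(c)}_n(x)>0,\quad f^w_n(x)>Tf^v_n(x),\quad\mathcal L_{n-1}(v)\ge\beta\mathcal L_{n-1}(w).\tag{7}
$$

The complete distributions under such a $v$ and under $w$ have the same support. By (1), and by Lemma 2 with $v$ and $w$ exchanged, (7) has $\mathbb P_w$-probability at most $16(t+1)/(\beta\gamma(w)T)$.

The union of all these events has probability $O(\lambda^{-2})$. By the Borel–Cantelli lemma, almost surely none of them occurs once $\lambda$ is large.

Fix a large $n$ and let $\lambda=\lambda_n$. By Lemma 3 and (2), every $v\in\mathcal V_n$ lies in $\mathcal B_\lambda$ and has $\mathcal L_{n-1}(v)\ge e^{-b}\mathcal L_{n-1}(w)$. Since the event of Lemma 1 fails, $\Sigma^v_{n-1}\le t$. Therefore

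$$
T^{-1}\le\frac{\hat f^{(r)}_n(x)}{f^{(r)}_n(x)}\le T\qquad\text{whenever }f^{(c)}_n(x)>0,\tag{8}
$$

where the upper bound holds because the event of Lemma 2 fails for every candidate, and the lower bound holds because (7) fails for the candidate in part 2 of Lemma 3.

Let $\varepsilon_n$ be the maximum of $|\hat f^{(c)}_n(x)/f^{(c)}_n(x)-1|$ over the support of $f^{(c)}_n$. After some time, only dice that are rolled infinitely often are used. Thus $\varepsilon_n\to0$, and the two distributions eventually have the same support. Omitting the subscript $n$ on the right,

$$
\hat C(n)-C(n)=\sum_x\hat f^{(c)}\log\frac{f^{(r)}}{\hat f^{(r)}}+\sum_x\big(\hat f^{(c)}-f^{(c)}\big)\log\frac1{f^{(r)}}+\sum_x\big(\hat f^{(c)}\log\hat f^{(c)}-f^{(c)}\log f^{(c)}\big).
$$

By (8), the first sum has absolute value at most $\log T\le d\lambda+O(\log\lambda)$. The second has absolute value at most $\varepsilon_n(C(n)+\log|\mathcal X|)$. The third is $o(1)$. This proves (6), with $\varepsilon_n=0$ if the complete distribution is known.

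For the last claim, note that $\mathbb P_w(f^{(r)}_n(X_n)<n^{-2})\le|\mathcal X|n^{-2}$. If $C(n)>2\log n$, some $x$ has $f^{(r)}_n(x)<n^{-2}$ and $f^{(c)}_n(x)\ge\gamma(w)$. So $\mathbb P_w(C(n)>2\log n)\le|\mathcal X|/(\gamma(w)n^2)$, and eventually $C(n)\le2\log n$. Under the stated condition, (4) gives $\varepsilon_n=O(\lambda_n\log^{-3/2}n)$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, let $\epsilon>0$. The detector that fires when $\hat C(n)>(d+\epsilon/2)\log\log n$ almost surely makes finitely many mistakes at height $(2d+\epsilon)\log\log n$.*

*Proof.* By (6), $C(n)\le1$ implies $\hat C(n)\le(d+o(1))\log\log n$. Likewise, $C(n)\ge(2d+\epsilon)\log\log n$ implies $\hat C(n)\ge(d+\epsilon-o(1))\log\log n$. ∎

## IV. Lower Bounds

We use Lévy's conditional Borel–Cantelli lemma [14, §12.15]. It states that if $(\mathcal G_k)$ is a filtration and $F_k\in\mathcal G_{k+1}$, then infinitely many $F_k$ occur almost surely on the event $\sum_k\mathbb P(F_k\mid\mathcal G_k)=\infty$. Below, $c$ and $c'$ are positive constants whose values may change.

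### A. One unknown probability

We give a policy for Example 1 that does not depend on $\theta$. Its decoy imitates a coin whose bias is chosen at random near the current estimate. Occasionally that bias is very close to the true one, and the estimator cannot tell when this has happened. One such coincidence will raise the causal measure, and another will lower it.

Let $\theta$ range over an open interval $\Theta\subseteq(1/3,2/3)$. The policy runs phases $k=k_0,k_0+1,\dots$, where $k_0$ is a large constant. In phase $k$, let

$$
\ell=\log k,\qquad N=(k!)^4,\qquad K=2^{\lfloor\log_2(k/\ell^3)\rfloor},\qquad m=K^2N.
$$

The phase has three steps.

1. Draw $H=1$ and print $N$ tosses. Let $I$ be the interval of length $4\ell/\sqrt N$ centered at their mean. If $I\not\subseteq\Theta$, replace it by $\Theta$.
2. Draw $H\sim\mathrm{Bern}(1/2)$, run a block $B_0$, and save.
3. For rounds $j=1,\dots,K$: draw $H\sim\mathrm{Bern}(1/K)$, run a block $B_j$, prepare $1/K$, ask, and show.

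All blocks have length $m$ and the same decoy $Q$. To define it, let $Q^*=|I|^{-1}\int_IP_\phi\,d\phi$. The conditional probabilities of $Q^*$ lie in $[1/3,2/3]$. Round them to within $1/(10m)$, using $O(\log m)$ binary digits, to obtain $Q$. Then $1/2\le Q/Q^*\le2$. We write $\rho_j=\rho_{B_j}$.

Phase $k$ ends by time $Nk^{O(1)}$. Every time $n$ in steps 2 and 3 therefore satisfies

$$
\ell\le\log\log n\le\ell+\log\ell+O(1).\tag{9}
$$

For a word $B$ with mean $\bar B$, define its *window* $V(B)=[\bar B-m^{-1/2},\bar B+m^{-1/2}]$. We first show that $\rho_B$ is large on the window and small far from it.

**Lemma 4.** *If $V(B)\subseteq I$, then for all $\theta\in\Theta$,*

$$
c\,|I|\sqrt m\;e^{-9m(\theta-\bar B)^2/2}\le\rho_B(\theta)\le c'\,|I|\sqrt m\;e^{-2m(\theta-\bar B)^2}.
$$

*Proof.* We have $P_\phi(B)=P_{\bar B}(B)e^{-mD(\bar B\|\phi)}$, where $D$ is the binary divergence. For $\phi\in[1/3,2/3]$, Pinsker's inequality and the $\chi^2$ bound give

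$$
2(\phi-\bar B)^2\le D(\bar B\|\phi)\le\tfrac92(\phi-\bar B)^2.
$$

Integrate over $V(B)$ for a lower bound on $Q^*(B)$, and use the Gaussian integral for an upper bound. It follows that $Q(B)$ is within constant factors of $P_{\bar B}(B)/(|I|\sqrt m)$. Applying the displayed inequalities at $\phi=\theta$ finishes the proof. ∎

Call a phase *quiet* if all draws in steps 2 and 3 give $H=0$ and some ask is issued while $R=1$. In a quiet phase, let $j$ be the first round with such an ask. The next lemma shows that no rule can dismiss either of the blocks $B_0$ and $B_j$ as a possible coincidence.

**Lemma 5.** *Let $\theta$ be uniform on $\Theta$. In each quiet phase, let an arbitrary rule select an index $i\in\{0,j\}$, using the complete history through that phase and an independent seed. Let $i'$ be the other index. Almost surely, there are infinitely many quiet phases in which*

$$
\rho_i(\theta)\ge c\,\ell K\qquad\text{and}\qquad\rho_{i'}(\theta)\le1/k.\tag{10}
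$$

*Proof.* Let $\delta_k$ be the largest power of two not exceeding $1/(\ell\sqrt N)$. Let $J_k$ be the dyadic interval of length $\delta_k$ containing $\theta$. Let $\mathcal G_k$ be generated by $J_k$, the seed, and the complete history through step 1 of phase $k$. These $\sigma$-fields increase, since $J_{k+1}$ determines $J_k$. Note that

$$
K/(2\ell)\le\delta_k\sqrt m\le K/\ell.\tag{11}
$$

*The posterior is nearly flat.* An earlier phase $s$ contains at most $s^3(s!)^4$ real tosses. So the number $N'$ of real tosses through step 1 of phase $k$ lies in $[N,2N]$. Let $\tilde\theta$ be their mean. Call the phase *regular* if $I$ was not replaced, $J_k\subseteq I$, and every point of $J_k$ is within $2\ell/\sqrt N$ of $\tilde\theta$. This event belongs to $\mathcal G_k$.

Almost surely all large phases are regular. Indeed, by Hoeffding's inequality, the center of the interval in step 1 is farther than $\ell/\sqrt N$ from $\theta$ with probability at most $2e^{-2\ell^2}$, which is summable. The law of the iterated logarithm gives $|\tilde\theta-\theta|=O(\sqrt{\ell/N})$.

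In a regular phase, the density of $\theta$ given $\mathcal G_k$ is proportional on $J_k$ to the likelihood of the real tosses. Its logarithmic derivative has absolute value

$$
\frac{N'|\tilde\theta-\theta|}{\theta(1-\theta)}\le18\,\ell\sqrt N\le\frac{18}{\delta_k}.
$$

The density is therefore at least $e^{-18}/\delta_k$ throughout $J_k$.

*Two separated windows appear.* Let $E_k$ be the event that the phase is regular and quiet, $\bar B_0$ lies in the second fifth of $J_k$, and $\bar B_j$ lies in its fourth fifth. Condition on $\mathcal G_k$ in a regular phase. The phase is quiet with probability at least $(1-e^{-1})/8$. Given this and $j$, the words $B_0$ and $B_j$ are independent with law $Q$.

Under $Q^*$, the mixing parameter $\phi$ falls in the middle third of a specified fifth of $J_k$ with probability $\delta_k/(15|I|)\ge1/(120\ell^2)$. By (11) and Chebyshev's inequality, the block mean then lies in that fifth with probability $1-o(1)$. Since $Q\ge Q^*/2$,

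$$
\mathbb P(E_k\mid\mathcal G_k)\ge c\,\ell^{-4}.\tag{12}
$$

On $E_k$, for large $k$, both windows lie in $J_k$. If also $\theta\in V(B_i)$, then $|\theta-\bar B_{i'}|\ge\delta_k/6$. Since $|I|\sqrt m=4\ell K$, Lemma 4 and (11) then give

$$
\rho_i(\theta)\ge c\,\ell K,\qquad\rho_{i'}(\theta)\le c'\ell K\,e^{-K^2/(72\ell^2)}\le1/k .
$$

*The selected window contains $\theta$ infinitely often.* Define

$$
F_k=E_k\cap\{J_{k+1}\subseteq V(B_i)\}\in\mathcal G_{k+1}.
$$

We have just shown that $F_k$ implies (10). Since $\delta_{k+1}\le m^{-1/2}/2$, the inclusion in $F_k$ holds whenever $\theta$ lies in the middle half of $V(B_i)$, an interval of length $m^{-1/2}$.

Steps 2 and 3 of a quiet phase contain no real toss, so observing their complete history leaves the posterior of $\theta$ unchanged. Hence, in every large regular phase,

$$
\mathbb P(F_k\mid\mathcal G_k)\ge c\,\ell^{-4}\cdot\frac{e^{-18}}{\delta_k\sqrt m}\ge\frac{c'}{\ell^3K}\ge\frac{c'}k,
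$$

where we used (12), the density bound, and (11). Lévy's lemma completes the proof. ∎

**Theorem 2.** *Consider Example 1 with the policy above, which may be known to the estimator. For every estimator and Lebesgue almost every $\theta\in\Theta$, almost surely*

$$
|\hat C(n)-C(n)|\ge\log\log n-5\log\log\log n\qquad\text{for infinitely many }n.
$$

*For every detector, every $\epsilon>0$ and almost every $\theta$, there are almost surely infinitely many mistakes at height $(2-\epsilon)\log\log n$.*

*Proof.* In a quiet phase, let $X_n$ be the output of the ask in round $j$. Here $A=0$ and $R=1$, so $C(n)=-\log f^{(r)}_n(1)$. We compute this restricted probability.

After step 2, the odds of $A=1$ are $\rho_0$. In each round before $j$, both ask and show returned 0. These observations are $1-1/K$ times as likely under $A=0$ as under $A=1$. Put $\alpha=(1-1/K)^{j-1}\in[e^{-1},1]$. The conditional probability of $A=0$ is then $\alpha/(\alpha+\rho_0)$.

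Given the restricted history, the three bits are independent when the ask is issued. The bit $H$ equals 1 with probability $\rho_j/(\rho_j+K-1)$, and $R$ equals 1 with probability $1/K$. Therefore

$$
f^{(r)}_n(1)=\frac{\alpha}{\alpha+\rho_0}\cdot\frac{\rho_j+1-1/K}{\rho_j+K-1}.\tag{13}
$$

If (10) holds with $i=0$, then (13) is at most $2/(c\ell K(K-1))$, so $C(n)\ge2\log K$ for large $k$. If (10) holds with $i=j$, both factors in (13) tend to 1, so $C(n)=o(1)$.

Given an estimator, select $i=0$ when $\hat C(n)\le\log K$, and $i=j$ otherwise. By Lemma 5, the error is at least $\log K-o(1)$ in infinitely many phases. By (9),

$$
\log K\ge\ell-3\log\ell-\log2\ge\log\log n-4\log\log\log n-O(1).
$$

Given a detector, select $i=0$ when it is silent and $i=j$ when it fires. It then makes a mistake in every large phase satisfying (10).

Both conclusions hold almost surely for uniform $\theta$. By Fubini's theorem, they hold almost surely for almost every fixed $\theta$. ∎

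By the usual criteria this family is easy to learn. By time $n$ there have been at least $n/(\log n)^{O(1)}$ real tosses, so $\theta$ can be estimated at rate $n^{-1/2}$ up to logarithmic factors. The complete predictor has zero regret. Changing $\theta$ by at most $1/n$ changes the probability of any history of length $n$ by a bounded factor. The uniform mixture over $\Theta$ therefore has worst-case restricted regret at most $\log n+O(1)$.

### B. Bounded log ratios

In the spirit of the boundedness assumption of [3], suppose that

$$
\big|\log\big(f^{(c)}_n(x)/f^{(r)}_n(x)\big)\big|\le L\qquad\text{for all }n,x.\tag{14}
$$

Bounding the convex function $t\log t$ by its chord on $[e^{-L},e^L]$ gives $0\le C(n)\le L\tanh(L/2)$. The constant guess $\frac L2\tanh\frac L2$ thus has error at most $\frac L2\tanh\frac L2$. In the worst case, the data do not help to improve on it.

**Corollary 2.** *For every $L>0$ there is a one-parameter family with a known policy, satisfying Assumptions 1 and 2 and (14), with the following property. For every estimator and almost every parameter, almost surely*

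$$
\limsup_{n\to\infty}|\hat C(n)-C(n)|\ge\tfrac L2\tanh\tfrac L2 .
$$

*Proof.* Let $\eta=1/(1+e^L)$ and $\Theta=(1/3,2/3)\cap(\eta,1-\eta)$. Modify Example 1 in three ways. The toss command does nothing. A print with $H=1$ outputs a fresh $\mathrm{Bern}(\theta)$ symbol, which now counts as the real toss. Every other output is flipped independently with probability $\eta$. All output probabilities lie in $[\eta,1-\eta]$, so (14) holds.

A decoy probability $q$ is obtained, to the required accuracy, by preparing a dyadic approximation of $(q-\eta)/(1-2\eta)$. Insert a show immediately after $B_0$. Lemmas 4 and 5 hold with the same proofs.

For the output of the inserted show in a quiet phase,

$$
f^{(c)}_n(1)=\eta,\qquad f^{(r)}_n(1)=\eta+(1-2\eta)\frac{\rho_0}{1+\rho_0}.
$$

Under (10) with $i=0$, the causal measure tends to $D(\eta\|1-\eta)=L\tanh(L/2)$. Under (10) with $i=j$, it tends to 0. Select $i=0$ exactly when $\hat C(n)\le\frac L2\tanh\frac L2$, and apply Lemma 5 and Fubini's theorem. ∎

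### C. Several unknown probabilities

Give Example 1 one toss command for each of $d$ coins, with unknown biases $\theta=(\theta_1,\dots,\theta_d)$. The complete distribution is still known, and $|\mathcal Z|=d+7$. The policy will wait for each coin in turn to show a large fluctuation.

Fix $\phi\in[1/2,5/8]$, a large integer $G$, and offsets $\delta_j=\delta_0G^{-j}$ for $1\le j\le G$, where $1/\delta_0$ is an integer. *Test $j$* reads fresh bits until their likelihood ratio, for bias $\phi+\delta_j$ against bias $\phi$, leaves $(1/2,G)$, or until $G\delta_j^{-2}$ bits have been read. It *succeeds* if the ratio reaches $G$. A *scan* runs tests $1,2,\dots,G$ and stops at the first success.

**Lemma 6.** *Let the bits be iid $\mathrm{Bern}(\phi)$ and let $G$ be large. For each $j$, with probability at least $1/(30G)$, the scan ends with a success in test $j$ and the likelihood ratio of all its bits, for $\phi+\delta_j$ against $\phi$, is at least $G/2$.*

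*Proof.* Under either bias, the log likelihood ratio of one bit has mean and variance $O(\delta_j^2)$. Under $\phi+\delta_j$, the mean is at least $2\delta_j^2$.

Under $\phi+\delta_j$, test $j$ exits at the lower boundary with probability at most $1/2$, by a change of measure. By Chebyshev's inequality, it runs out of bits with probability $O(1/G)$. So it succeeds with probability at least $1/3$. At a success the ratio lies in $[G,2G]$. The success probability under $\phi$ therefore lies between $1/(6G)$ and $1/G$.

Under $\phi$, all earlier tests fail with probability at least $(1-1/G)^G\ge1/4$. Together they read at most $2\delta_j^{-2}/G$ bits. By Kolmogorov's maximal inequality, the likelihood ratio of these bits for $\phi+\delta_j$ is at least $1/2$, except with probability $O(1/G)$. Both events thus hold with probability at least $1/5$. Test $j$ then succeeds with conditional probability at least $1/(6G)$. ∎

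**Theorem 3.** *In the model with $d$ coins, for every estimator there are a parameter and a policy under which, almost surely,*

$$
\limsup_{n\to\infty}\frac{|\hat C(n)-C(n)|}{\log\log n}\ge\frac d2 .
$$

*Proof.* We choose the parameter and the policy together at random. For phases $k\ge k_0$, with $k_0$ large in terms of $d$, put

$$
G=4^k,\qquad\pi=kG^{-d},\qquad\tau_k=\tau_{k-1}^3G^{3G},\qquad\delta_j=G^{-j}/\tau_{k-1},
$$

starting from $\tau_{k_0-1}=2$. Each phase receives an independent *label*. With probability $1/2$ the label is 0. Otherwise it is a uniform vector $\mathbf j\in\{1,\dots,G\}^d$.

Start from $\phi^{k_0}=(1/2,\dots,1/2)$. Set $\phi^{k+1}=\phi^k$ for label 0, and $\phi^{k+1}=\phi^k+(\delta_{j_1},\dots,\delta_{j_d})$ for label $\mathbf j$. Let $\theta=\lim_k\phi^k$. All coordinates stay in $[1/2,5/8]$, those of $\phi^k$ are multiples of $1/\tau_{k-1}$, and

$$
\|\theta-\phi^k\|_\infty\le2\cdot4^{-k}/\tau_{k-1}.\tag{15}
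$$

Phase $k$ consists of $G^d$ trials. A trial first draws $H\sim\mathrm{Bern}(\pi)$. For each coin $a$ in turn, it then runs a scan with $\phi=\phi^k_a$, producing each bit by preparing $\phi^k_a$, tossing coin $a$, and printing. It ends with a show. The policy in phase $k$ uses only the labels of earlier phases.

The phase has length $O(G^{2G+d+1}\tau_{k-1}^2\log\tau_{k-1})$, so by induction it ends by time $\tau_k$. The recursion gives $\log\tau_k=O(k4^k)$. Thus, throughout phase $k$,

$$
\log\log n\le\log G+O(\log k).\tag{16}
$$

Let $\mathcal G_k$ be generated by the seed, the earlier labels, and the complete history before phase $k$. By (15), replacing $\theta$ with $\phi^k$ changes the likelihood of that history by a factor $1+o(1)$, uniformly. Likewise, replacing $\theta$ with $\phi^{k+1}$ changes the likelihood of phase $k$ by a factor $1+o(1)$. Up to such factors, given $\mathcal G_k$, the label therefore has its prior law and the coins have biases $\phi^{k+1}$.

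With probability $1-o(1)$, some trial has $H=1$. Consider the first such trial, and let $X_n$ be the output of its show. Earlier trials of the phase contain no real toss. Bayes' rule gives

$$
C(n)=\log\Big(1+\frac{1-\pi}{\pi\rho}\Big),
$$

where $\rho$ is the likelihood ratio of the trial's printed bits for $\theta$ against $\phi^k$.

Let $E_{\mathbf j}$ be the event that this trial exists and that, for every $a$, its scan of coin $a$ has the outcome in Lemma 6 with $j=j_a$. These $G^d$ events are disjoint. Under label 0, their union has conditional probability at least $(1-o(1))30^{-d}$. On $E_{\mathbf j}$:

- Under label 0, $\rho=1+o(1)$, so $C(n)=d\log G-\log k+o(1)$.
- Under label $\mathbf j$, $\rho\ge(1-o(1))(G/2)^d$, so $\pi\rho\to\infty$ and $C(n)=o(1)$.

For each history up to time $n-1$ in $E_{\mathbf j}$, select label 0 if $\hat C(n)\le\frac d2\log G$, and label $\mathbf j$ otherwise. Let $F_k\in\mathcal G_{k+1}$ be the event that some $E_{\mathbf j}$ occurs and the selected label is the true one. On $F_k$, the error is at least $\frac d2\log G-O(\log k)$.

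The prior odds of label $\mathbf j$ against label 0 are $G^{-d}$. Each history in $E_{\mathbf j}$ multiplies them by at least $(1-o(1))(G/2)^d$. So, whichever label is selected, its joint probability with the history is at least $(1-o(1))2^{-d}$ times that of label 0. Summing over histories gives

$$
\mathbb P(F_k\mid\mathcal G_k)\ge(1-o(1))\cdot\tfrac12\cdot60^{-d}.
$$

By Lévy's lemma and (16), the conclusion holds almost surely for random labels. By Fubini's theorem, it holds almost surely for some fixed sequence of labels. That sequence determines a parameter and a policy satisfying Assumption 2. ∎

## V. Discussion

Consider all models satisfying Assumptions 1 and 2 with $d$ dice and a known complete distribution. Let $\kappa_d$ be the infimum of the constants $\kappa$ such that each of these models admits an estimator with

$$
\limsup_{n\to\infty}\frac{|\hat C(n)-C(n)|}{\log\log n}\le\kappa
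$$

almost surely, for every parameter and policy. We have shown that

$$
\kappa_1=1,\qquad d/2\le\kappa_d\le d.
$$

Logarithmic regret therefore does not give accuracy at every time, and by Corollary 2 a bound on the log ratio does not restore it. The leading constant grows with the number of unknown distributions and does not grow with their alphabet sizes. For $d=1$, Corollary 1 and Theorem 2 place the worst-case threshold for separating a spike from negligible influence at $2\log\log n$.

We have not determined $\kappa_d$ for $d\ge2$, where a factor of two remains. Our lower bounds also rely on zero transition probabilities and on nonstationary side information that reacts to $X$. Theorem 1 continues to apply when the side information is stationary or has no feedback, but we do not claim that it is sharp in those cases.
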